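\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\def\blackbox{\hfill\rule{.1in}{.1in}}
\def\sumin{\sum_{i=1}^n}
\def\tr{{\rm t}}
\def\E{{\rm E}}
\def\d{{\rm d}}
\def\N{{\rm N}}
\def\var{{\rm var}}
\def\sqb{{\rm sqb}}
\def\mse{{\rm mse}}
\def\Tr{{\rm Tr}}
\def\one{{\bf 1}}
\def\midd{\,|\,}
\def\rootn{\sqrt{n}}
\def\eps{\varepsilon}
\def\hop{\medskip\noindent}

\title{An Elementary Derivation of Bias and Variance\\
for Submodels of the Linear Hazard Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Hjort's focussed information criterion for Aalen's linear hazard model
rests on splitting the error of a submodel estimator into a bias and an
asymptotically normal term, and on the resulting approximation of its
risk by squared bias plus variance. We prove this without martingale
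calculus and without invoking any central limit theorem. A certain
product over the observed deaths has mean one, by induction on the number
alive. Taking its logarithm gives convergence of moment generating
functions, hence normality and convergence of moments in one step.
We assume i.i.d.~covariates with finite second moments, independent
i.i.d.~censoring, and a nonsingular limiting at-risk matrix. Risk is
computed given the covariates, outside an event of exponentially small
probability on which the design is nearly singular. The error of the risk
approximation vanishes under local misspecification, and its relative
error vanishes when there is a fixed nonzero bias. Two examples show that
qualifications of this kind are necessary.

\bigskip
\noindent{\bf Keywords and phrases:}
additive hazards,
focussed information criterion,
local misspecification,
mean squared error,
moment generating function

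\section{Introduction: How Much Theory Does the FIC Need?}
\label{sec:intro}

Let $n$ individuals be followed over time. Individual $i$ has a vector
$x_i$ of $r$ covariates, a life-time $T_i^0$ and a censoring time $C_i$,
and we observe $T_i=\min(T_i^0,C_i)$ and $\delta_i=\one\{T_i^0<C_i\}$.
In the model of Aalen (1980) the hazard rate is
$h_i(u)=x_i^\tr\alpha(u)$, so a person with covariates $x$ has cumulative
hazard
$$H(t\midd x)=x^\tr A(t),\qquad A(t)=\int_0^t\alpha(u)\,\d u.$$
Fitting the model with only the covariates in a set
$I\subset\{1,\ldots,r\}$ gives an estimator $\widetilde H_I(t\midd x)$.
The focussed information criterion (FIC) of Hjort (2008) chooses $I$ by
estimating the risk of each such estimator.

The criterion is built on the main result of that paper, which is derived
in the running text of its third section. The result says that
$\rootn(\widetilde H_I-H)$ is an explicit bias term plus a term tending
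to $\N(0,\var(I,t))$; that it has a shifted normal limit when the omitted
regressor functions are of size $1/\rootn$; and that its mean square obeys
\begin{equation}
\label{eq:approx}
\mse_n(I,t)\doteq\sqb(I,t)+\var(I,t).
\end{equation}
Our purpose is to prove all three statements by an elementary argument,
for i.i.d.~covariates with finite second moments, independent
i.i.d.~censoring and a nonsingular limiting at-risk matrix.

Hjort gives (\ref{eq:approx}) without a remainder, after setting aside
the exponentially unlikely event that the design becomes singular. To make
it a theorem we set aside the slightly larger, still exponentially
unlikely, event that the design becomes nearly singular, and we supply a
remainder. This is $o(1)$ in the local framework, and of smaller order
than $\sqb(I,t)$ under a fixed nonzero bias. Without such qualifications
(\ref{eq:approx}) is false.

Section \ref{sec:framework} contains the assumptions and a law of large
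numbers. The core of the proof is Section \ref{sec:product}, and the
theorem is read off in Section \ref{sec:risk}.
Section \ref{sec:fic} applies the same argument to the risk estimates
that make up the FIC. The two counterexamples are worked out in
Section \ref{sec:examples}, and Section \ref{sec:remarks} collects some
final comments.

The established large-sample theory for Aalen's estimator uses
compensators, stochastic integrals, variation processes and the martingale
central limit theorem of Rebolledo (1980); see McKeague (1988) and
Andersen, Borgan, Gill and Keiding (1993, Ch.~VII). Hjort (2008) argues
along these lines, as do the sequels Gandy and Hjort (2009) and Hjort and
Stoltenberg (2021). Another route approximates the estimator by a sum of
independent terms (Martinussen and Scheike, 2006, Ch.~5). It calls for a
martingale inequality or a weak convergence argument for the remainder,
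followed by a central limit theorem. On either route the passage from a
limit law to a mean squared error is a further step. The limit theorems we
import are only the strong law of large numbers and the continuity theorem
for moment generating functions.

The ideas we use have a long history. Our identity
(\ref{eq:one}) says that the exponential of Dol\'eans-Dade (1970), or the
point process likelihood ratio of Jacod (1975), has mean one. A familiar
special case is the near-unbiasedness of the Kaplan--Meier estimator
(Gill, 1980). Deducing normality from a product of mean one is the device
of McLeish (1974), who used it with an imaginary argument; for
continuous-time methods based on exponentials see Jacod and Shiryaev
(2003, Ch.~VIII). What we add is the observation that both steps become
very short when each individual dies at most once. The identity then
follows by induction. Moreover the sum of squared jumps is bounded by a
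constant, so that McLeish's product can be used with a real argument and
delivers the moments along with the limit law.

\section{Framework and Estimators}
\label{sec:framework}

Fix a finite time $t$, a focus vector $x$ and a nonempty index set $I$,
with complement $II$. Write $x_I=\pi_Ix$ and $x_{II}=\pi_{II}x$ for the
corresponding subvectors, and use subscripts $0$ and $1$ for the matrix
blocks belonging to $I$ and $II$. The symbol $|\cdot|$ denotes Euclidean
or operator norm, and symmetric matrices are ordered in the positive
semidefinite sense. To cover fixed and local models together we let the
regressor functions depend on $n$. The assumptions are these.

\begin{itemize}
\item[(A)] The vectors $x_1,x_2,\ldots$ are i.i.d.~copies of a vector $X$
with finite second moments.
\item[(B)] Given the covariates, $T_1^0,\ldots,T_n^0,C_1,\ldots,C_n$ are
independent. The $C_i$ have a fixed common survival function
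$C(u)=\Pr\{C_i\ge u\}$, and $T_i^0$ has hazard $h_i=x_i^\tr\alpha^{(n)}$
on $[0,t]$, where
$$\eta_n=\int_0^t|\alpha^{(n)}-\alpha|\,\d u\to0.$$
Here $\alpha^{(n)}$ and $\alpha$ are integrable and give nonnegative
hazards on the support of $X$. Their integrals are $A^{(n)}$ and $A$.
\item[(C)] The matrix $G(u)=\E_*\exp\{-X^\tr A(u)\}XX^\tr\,C(u)$ is
nonsingular at $u=t$.
\end{itemize}

\noindent
By $\E_*$ we mean expectation for one individual with random covariate $X$
and hazard $X^\tr\alpha$. By contrast, $\E$ and $\Pr$ are conditional on
the covariates, and $\E(U;\Omega)=\E(U\one_\Omega)$. All limits hold for
almost every covariate sequence. The letter $c$ stands for constants that
may depend on this sequence, but not on $n$ or on the life-times and
censoring times. The estimand is $H(t\midd x)=x^\tr A^{(n)}(t)$.

Put $N_i(u)=\one\{T_i\le u,\delta_i=1\}$, $Y_i(u)=\one\{T_i\ge u\}$ and
$G_n(u)=n^{-1}\sumin Y_i(u)x_ix_i^\tr$, with mean $\bar G_n(u)=\E\,G_n(u)$.
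The submodel estimator is the finite sum
$$\widetilde H_I(t\midd x)
  =n^{-1}\sumin\int_0^t x_I^\tr G_{n,00}(u)^{-1}x_{i,I}\,\d N_i(u),$$
defined arbitrarily if an inverse fails to exist.

We need a routine law of large numbers. The strong law makes
$n^{-1}\sumin|x_i|^2$ convergent, whence $|x_n|^2/n\to0$ and
\begin{equation}
\label{eq:design}
n^{-1}\sumin|x_i|^2\le c,\qquad m_n=\max_{i\le n}|x_i|=o(\rootn).
\end{equation}
Let $\psi_i=\psi(x_i,\min(T_i,t),N_i(t))$, for a fixed Borel function
$\psi$ with $|\psi(y,\cdot,\cdot)|\le c|y|^2$. Then
\begin{equation}
\label{eq:lln}
n^{-1}\sumin\psi_i\to\E_*\psi\quad\hbox{in mean square.}
\end{equation}
Indeed the variance is at most $c^2m_n^2n^{-2}\sumin|x_i|^2\to0$, and for
$\alpha^{(n)}=\alpha$ the mean converges by the strong law. In general,
life-times with hazards $h$ and $h'$ can be built as $\min(U,V)$ and
$\min(U,V')$, from independent times $U,V,V'$ with hazards $\min(h,h')$,
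$(h-h')^+$ and $(h'-h)^+$. They give the same observations on $[0,t]$
unless $\min(V,V')\le t$, which has probability at most
$\int_0^t|h-h'|\,\d u$. Changing $\alpha$ to $\alpha^{(n)}$ therefore
moves the mean by at most $2cn^{-1}\sumin|x_i|^2\min(1,\eta_n|x_i|)$. The
upper limit of this is at most $2c\,\E_*|X|^2\min(1,|X|/k)$ for every
positive integer $k$, hence zero.

The usual Glivenko--Cantelli argument now gives
\begin{equation}
\label{eq:uniform}
\sup_{u\le t}|G_n(u)-G(u)|\to_p0,\qquad
\sup_{u\le t}|\bar G_n(u)-G(u)|\to0.
\end{equation}
In detail, $G_n$ and $G$ are nonincreasing and left-continuous. Given
$\eps>0$, choose $0=u_0<\cdots<u_k=t$ with
$\Tr\{G(u_{j-1}+)-G(u_j)\}\le\eps$. By monotonicity the first supremum is
at most $\eps$ plus the largest error at the points $u_j$ and
$u_{j-1}+$, to which (\ref{eq:lln}) applies. Since $|G_n|\le c$, the second
statement follows by bounded convergence.

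Finally, fix $\lambda$ with $0<\lambda<\lambda_{\min}(G(t))$, where
$\lambda_{\min}$ is the smallest eigenvalue, and set
$$\kappa_n(u)=\one\{\lambda_{\min}(G_n(u))\ge\lambda\},\qquad
  \Omega_n=\{\kappa_n(t)=1\}.$$
Then $\Pr(\Omega_n)\to1$, and on $\Omega_n$ we have $\kappa_n=1$ throughout
$[0,t]$. Where $\kappa_n=1$, both $G_n^{-1}$ and $G_{n,00}^{-1}$ have norm
at most $1/\lambda$. An expression carrying the factor $\kappa_n$ is read
as zero where $\kappa_n=0$.

\hop{\sc Remark.}
Although the proof does not use it, $\Pr(\Omega_n^c)$ is exponentially
small. Delete from $G_n(t)$ the terms with $|x_i|>k$. This decreases the
matrix, and by (\ref{eq:lln}) the mean of what remains has a limit whose
smallest eigenvalue exceeds $\lambda$, if $k$ is large enough. Each entry
is now an average of independent terms in $[-k^2,k^2]$, so by Hoeffding
(1963) it deviates from its mean by more than $\eps$ with probability at
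most $2\exp\{-n\eps^2/(2k^4)\}$.~\blackbox

\section{A Product with Mean One}
\label{sec:product}

Let $R(u)=\{j:T_j\ge u\}$ be the risk set. By a {\it weight} we mean a
process $f(u)=f(u,R(u))$, where $f(\cdot,R)$ is a bounded Borel function
on $[0,t]$ for each set $R$; it may depend on the covariates. For any real
weights $f_1,\ldots,f_n$,
\begin{equation}
\label{eq:one}
\E\Bigl[\,\prod_{i:\,N_i(t)=1}\{1+f_i(T_i)\}\,
  \exp\Bigl\{-\sumin\int_0^tf_iY_ih_i\,\d u\Bigr\}\Bigr]=1.
\end{equation}

To prove this, note first that the variable is bounded. Condition on the
censoring times and replace $f_i(u,R)$ by
$\one\{u<C_i\}f_i(u,\{j\in R:C_j\ge u\})$. This reduces the claim to the
case without censoring. Let $\mu(s,R)$ be the mean of the corresponding
expression over $(s,t]$, when the individuals alive just after time $s$
are those in $R$. We show $\mu(s,R)=1$ for all $s$ by induction on the
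size of $R$, the empty set being trivial. Put
$$k_i(u)=\{1+f_i(u,R)\}h_i(u),\qquad K(u)=\sum_{i\in R}\int_s^uk_i(y)\,\d y.$$
The event that nobody dies in $(s,t]$ contributes $e^{-K(t)}$ to the mean.
The first death is that of $i$, at time $u$, with density
$h_i(u)\exp\{-\sum_{j\in R}\int_s^uh_j\}$, and the factors accumulated on
$(s,u]$ turn this into $k_i(u)e^{-K(u)}$. Given this death, the other
life-times continue independently with their own hazards. Hence
$$\mu(s,R)=e^{-K(t)}+\sum_{i\in R}\int_s^tk_i(u)e^{-K(u)}
   \mu(u,R\setminus\{i\})\,\d u
  =e^{-K(t)}+\int_s^te^{-K}\,\d K=1,$$
which proves (\ref{eq:one}).

Now let the weights depend on $n$, and consider
$$Z_n=\sumin\int_0^tf_{n,i}\,(\d N_i-Y_ih_i\,\d u),\qquad
  W_n=\sumin\int_0^tf_{n,i}^2\,\d N_i.$$
Suppose that, for nonrandom numbers $c_{n,i}$ and $v$,
\begin{equation}
\label{eq:conditions}
|f_{n,i}|\le c_{n,i},\qquad \max_{i\le n}c_{n,i}\to0,\qquad
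\sumin c_{n,i}^2\le c,\qquad W_n\to_pv.
\end{equation}
Fix a real $\theta$ and apply (\ref{eq:one}) to $\theta f_{n,i}$. Since
$|\log(1+y)-y+\frac12y^2|\le|y|^3$ for $|y|\le\frac12$, we find for all
large $n$ that
$$\E\exp(\theta Z_n+\eps_n)=e^{\theta^2v/2},\qquad\hbox{where}\quad
  |\eps_n|\le\tfrac12\theta^2|W_n-v|+c|\theta|^3\max_{i\le n}c_{n,i}.$$
Nobody dies twice, so $W_n\le c$. Thus $\eps_n$ is bounded by a constant,
and it tends to zero in probability. The first fact shows that
$\E e^{\theta Z_n}$ stays bounded, for every $\theta$. By the
Cauchy--Schwarz inequality and bounded convergence,
$$|\E e^{\theta Z_n}-e^{\theta^2v/2}|^2
  =|\E e^{\theta Z_n}(1-e^{\eps_n})|^2
  \le\E e^{2\theta Z_n}\;\E(1-e^{\eps_n})^2\to0.$$
If moment generating functions converge on the whole real line to that of
some distribution, then there is weak convergence to that distribution
(Curtiss, 1942). All powers of $Z_n$ are uniformly integrable, because
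$\E e^{|Z_n|}$ is bounded. So (\ref{eq:conditions}) implies
\begin{equation}
\label{eq:normal}
Z_n\to_d\N(0,v),\quad\hbox{with convergence of all moments.}
\end{equation}
The value $v=0$ is allowed.

Our main case is $f_{n,i}=n^{-1/2}w_n^\tr x_i$, where $w_n$ is a vector of
weights with $|w_n|\le c$ and $\sup_{u\le t}|w_n-w|\to_p0$, for a nonrandom
bounded Borel function $w$. Call such a sequence $w_n$ {\it regular}. The
first three conditions in (\ref{eq:conditions}) then follow from
(\ref{eq:design}), with $c_{n,i}=c|x_i|/\rootn$. Replacing $w_n$ by $w$
changes $W_n$ by at most $c\sup|w_n-w|$, so (\ref{eq:lln}) gives the fourth:
\begin{equation}
\label{eq:v}
W_n=n^{-1}\sumin\int_0^t(w_n^\tr x_i)^2\,\d N_i
 \;\to_p\;\E_*\int_0^t(w^\tr X)^2\,\d N=\int_0^tw^\tr\,\d J\,w.
\end{equation}
Here
$$\d J(u)=\E_*\bigl[XX^\tr\,X^\tr\alpha(u)\exp\{-X^\tr A(u)\}\bigr]C(u)\,\d u,$$
and the last equality in (\ref{eq:v}) merely inserts the density of an
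observed death. Since that density has total mass at most one, (A)
suffices to make $J$ finite. Thus (\ref{eq:normal}) holds for every
regular sequence, with $v=\int_0^tw^\tr\,\d J\,w$.

\section{The Limit Distribution and the Risk}
\label{sec:risk}

Following Hjort (2008), introduce the bias function
$$b_n(u)=G_{n,10}(u)G_{n,00}(u)^{-1}x_I-x_{II},$$
and let $\bar b_n$ and $b$ be the same expression with $\bar G_n$ and $G$
in place of $G_n$. By (\ref{eq:uniform}), $\bar b_n$ is well defined for
large $n$. Put
$$B_n=\rootn\int_0^tb_n^\tr\,\d A^{(n)}_{II},\qquad
  \bar B_n=\rootn\int_0^t\bar b_n^\tr\,\d A^{(n)}_{II},\qquad
  \rho_n=\rootn\int_0^t|\alpha^{(n)}_{II}|\,\d u,$$
all three being zero for the full model. The terms on the right of
(\ref{eq:approx}) are
$$\sqb(I,t)=\bar B_n^2,\qquad
  \var(I,t)=x_I^\tr\int_0^tG_{00}^{-1}\,\d J_{00}\,G_{00}^{-1}\,x_I.$$

From (\ref{eq:uniform}) and $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ we see that
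$$\phi_n=\kappa_n\pi_I^\tr G_{n,00}^{-1}x_I$$
is regular, with limit $\phi=\pi_I^\tr G_{00}^{-1}x_I$. For the same reason
$\kappa_nb_n$ and $\bar b_n$ are bounded by a constant for large $n$, and
\begin{equation}
\label{eq:b}
\sup_{u\le t}|\kappa_nb_n-b|\to_p0,\qquad\sup_{u\le t}|\bar b_n-b|\to0.
\end{equation}
Take $f_{n,i}=n^{-1/2}\phi_n^\tr x_i$ in Section \ref{sec:product}. On
$\Omega_n$ we have
$\sumin\int_0^tf_{n,i}\,\d N_i=\rootn\,\widetilde H_I(t\midd x)$ and
$$\sumin f_{n,i}Y_ih_i=\rootn\,\phi_n^\tr G_n\alpha^{(n)}
  =\rootn\,\bigl(x^\tr\alpha^{(n)}+b_n^\tr\alpha^{(n)}_{II}\bigr).$$
Integrating and subtracting,
\begin{equation}
\label{eq:split}
\Lambda_n:=\rootn\{\widetilde H_I(t\midd x)-H(t\midd x)\}=B_n+Z_n
\quad\hbox{on }\Omega_n,
\end{equation}
where $Z_n$ satisfies (\ref{eq:normal}) with
$v=\int_0^t\phi^\tr\,\d J\,\phi=\var(I,t)$.

The risk $\mse_n(I,t)=\E(\Lambda_n^2;\Omega_n)$ comes with little extra
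work. As $\bar B_n=O(\rho_n)$, convergence of the first two moments of
$Z_n$ gives
$$\E(\bar B_n+Z_n)^2=\sqb(I,t)+\var(I,t)+o(1+\rho_n).$$
By (\ref{eq:split}),
$$|\Lambda_n\one_{\Omega_n}-(\bar B_n+Z_n)|
  \le\rho_n\sup_{u\le t}|\kappa_nb_n-\bar b_n|
  +|\bar B_n+Z_n|\one_{\Omega_n^c}.$$
The right side has $L^2$ norm $o(1+\rho_n)$: for the first term use
(\ref{eq:b}) and bounded convergence, and for the second use
$\E Z_n^4=O(1)$ and $\Pr(\Omega_n^c)\to0$. Since $\bar B_n+Z_n$ has $L^2$
norm $O(1+\rho_n)$, its mean square differs from $\mse_n(I,t)$ by
$o(1+\rho_n^2)$.

If $A^{(n)}_{II}=D/\rootn$ for a fixed function $D$, then $\rho_n$ is
constant, and by (\ref{eq:b}) both $B_n$ (in probability) and $\bar B_n$
tend to $\int_0^tb^\tr\,\d D$. If instead $A^{(n)}=A$, then
$\rho_n^2=O(n)$, and both $B_n/\rootn$ and $\bar B_n/\rootn$ tend in the
same way to $\int_0^tb^\tr\,\d A_{II}$. We have proved the following.

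\hop{\sc Theorem.}
{\it Assume (A)--(C). For almost every covariate sequence, conditionally on
that sequence, $\Pr(\Omega_n)\to1$, and on $\Omega_n$
$$\rootn\{\widetilde H_I(t\midd x)-H(t\midd x)\}
  =\rootn\int_0^tb_n^\tr\,\d A^{(n)}_{II}+Z_n,$$
where $Z_n\to_d\N(0,\var(I,t))$ with convergence of all moments. The
normalised risk on $\Omega_n$ satisfies
\begin{equation}
\label{eq:mse}
\mse_n(I,t)=\sqb(I,t)+\var(I,t)+o(1+\rho_n^2).
\end{equation}
In particular:
\begin{itemize}
\item[\rm(i)] If $A^{(n)}_{II}=D/\rootn$, the remainder in
(\ref{eq:mse}) is $o(1)$, and
$$\rootn\{\widetilde H_I(t\midd x)-H(t\midd x)\}
  \to_d\int_0^tb^\tr\,\d D+\N(0,\var(I,t)).$$
\item[\rm(ii)] If $A^{(n)}=A$, then
$\int_0^tb_n^\tr\,\d A_{II}\to_p\int_0^tb^\tr\,\d A_{II}$. When this limit
is nonzero, $\mse_n(I,t)/\{\sqb(I,t)+\var(I,t)\}\to1$.
\end{itemize}}

\hop{\sc Remark.}
Case (i) includes the full model and every correct submodel, with $D=0$.
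The moment condition in (A) is what is needed for $G(0)$ to exist, so
unbounded covariates, such as the gamma variables in Hjort's explicit
calculations, are covered.~\blackbox

\section{The Risk Estimates in the FIC}
\label{sec:fic}

The FIC uses the full-model estimator, with increments
$\d\widehat A=G_n^{-1}n^{-1}\sumin x_i\,\d N_i$, and
$\d\widehat J_n=n^{-1}\sumin Y_ix_ix_i^\tr\,x_i^\tr\d\widehat A$. With
$\chi_n=\kappa_nG_n^{-1}\pi_{II}^\tr b_n$, Hjort's estimates of variance
and squared bias can be written, on $\Omega_n$, as
$$\widehat\var=\int_0^t\phi_n^\tr\,\d\widehat J_n\,\phi_n,\qquad
  \widehat\sqb=n\Bigl(\int_0^tb_n^\tr\,\d\widehat A_{II}\Bigr)^2
   -\int_0^t\chi_n^\tr\,\d\widehat J_n\,\chi_n.$$
The sequence $\chi_n$ is regular, with limit $\chi=G^{-1}\pi_{II}^\tr b$.
Although $\widehat J_n$ is cubic in the covariates, no third moments are
needed to handle it.

Let $w_n$ be $\phi_n$ or $\chi_n$, with limit $w$ and with $W_n$ as in
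(\ref{eq:v}). Define
$$a_n=n^{-1}\sum_{j=1}^nY_j(w_n^\tr x_j)^2x_j,\qquad
  g_{n,i}=n^{-1}\{\kappa_na_n^\tr G_n^{-1}x_i-(w_n^\tr x_i)^2\}.$$
On $\Omega_n$,
\begin{equation}
\label{eq:g}
\int_0^tw_n^\tr\,\d\widehat J_n\,w_n-W_n
 =\int_0^ta_n^\tr\,\d\widehat A-W_n=\sumin\int_0^tg_{n,i}\,\d N_i.
\end{equation}
The $g_{n,i}$ are weights, and
$\sumin g_{n,i}Y_ih_i=a_n^\tr\alpha^{(n)}-a_n^\tr\alpha^{(n)}=0$. Also
$|a_n|\le cm_n$, so $|g_{n,i}|\le cm_n|x_i|/n$, and the sum of the squares
of these bounds tends to zero by (\ref{eq:design}). Hence
(\ref{eq:conditions}) holds with $v=0$, and by (\ref{eq:normal}) the last
sum in (\ref{eq:g}) tends to zero in mean square. As $W_n$ is bounded,
(\ref{eq:v}) yields
\begin{equation}
\label{eq:plugin}
\E\Bigl(\Bigl|\int_0^tw_n^\tr\,\d\widehat J_n\,w_n
  -\int_0^tw^\tr\,\d J\,w\Bigr|;\,\Omega_n\Bigr)\to0.
\end{equation}

Next take $f_{n,i}=n^{-1/2}\chi_n^\tr x_i$, and call the resulting centred
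sum $Z_n'$. On $\Omega_n$ we have
$\chi_n^\tr G_n\alpha^{(n)}=b_n^\tr\alpha^{(n)}_{II}$, so that
$\rootn\int_0^tb_n^\tr\,\d\widehat A_{II}=B_n+Z_n'$. This has the form
(\ref{eq:split}), and the calculation leading to (\ref{eq:mse}) shows that
its mean square on $\Omega_n$ is
$\sqb(I,t)+\int_0^t\chi^\tr\,\d J\,\chi+o(1+\rho_n^2)$. Together with
(\ref{eq:plugin}) this gives, under (A)--(C),
$$\E(|\widehat\var-\var(I,t)|;\Omega_n)\to0,\qquad
  \E(\widehat\sqb;\Omega_n)=\sqb(I,t)+o(1+\rho_n^2).$$
Thus $\widehat\sqb+\widehat\var$ is, on $\Omega_n$, unbiased for
$\mse_n(I,t)$ to the accuracy of (\ref{eq:mse}). The FIC score itself is
$\max(\widehat\sqb,0)+\widehat\var$; the unbiasedness statement concerns
the score before this truncation.

\section{Two Explicit Cases}
\label{sec:examples}

Both cases below satisfy (A)--(C), with bounded covariates and
$\alpha^{(n)}=\alpha$. They show that the qualifications attached to
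(\ref{eq:approx}) are not caused by our method.

The first shows that it is not enough to exclude exact singularity. Let
$r=1$, $\alpha=1$, $x=1$ and $t=2$. Let $C_i$ be $1$ or $3$ with equal
probabilities, and let $x_i=\exp(-1/U_i^2)$ with $U_i$ uniform on $(0,1)$.
Write $\xi_n$ for the second smallest of $x_1,\ldots,x_n$. The chance that
fewer than two of $U_1,\ldots,U_n$ lie below $n^{-2/3}$ is at most
$(n+1)(1-n^{-2/3})^{n-1}$, which is summable. So almost surely
$\xi_n\le\exp(-n^{4/3})$ for all large $n$. Consider the event that exactly
the two individuals with the smallest covariates have $C_i=3$, that the one
with covariate $\xi_n$ dies in $(1,2)$, and that the other survives beyond
time $2$. Its probability is at least $2^{-n}e^{-4}\xi_n$. On this event
$G_n(2)>0$, and $\widehat A$, all of whose jumps are positive, has a jump
of at least $1/(2\xi_n)$. Therefore
$$\E\{\widehat A(2)^2;\,G_n(2)>0\}\ge2^{-n-2}e^{-4}/\xi_n\to\infty.$$
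Even in the correct full model, then, the risk on the event of a
nonsingular design can diverge.

The second concerns the fixed models left out of the ratio statement in
part (ii), those where $A_{II}\ne0$ but the limiting bias cancels. Let
$x_i=(1,z_i)^\tr$, with $z_i$ equal to $0$ or $1$ with equal probabilities.
Let $\alpha=(0,1)^\tr$, without censoring, and take $I=\{1\}$, $t=\log2$
and $x=(1,z)^\tr$ with $zt=\log(4/3)$. Then $G_{00}(u)=\frac12(1+e^{-u})$
and $\d J_{00}=-\d G_{00}$, so
$$\var(I,t)=1/G_{00}(t)-1=1/3.$$
By recurrence of the simple random walk there are almost surely infinitely
many $n$ with $\sumin z_i=n/2$, and we restrict attention to these. For
them $\bar b_n(u)=e^{-u}/(1+e^{-u})-z$ integrates to zero over $[0,t]$, so
$\sqb(I,t)=0$. The number $S$ of deaths before $t$ is binomial
$(n/2,1/2)$, and since $S\le n/2$,
$$\widetilde H_I(t\midd x)=\sum_{k=0}^{S-1}\frac1{n-k}
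  =-\log(1-S/n)+O(1/n)$$
uniformly in $S$. As $H(t\midd x)=\log(4/3)$, Taylor's formula gives
$$\Lambda_n=\tfrac43\rootn\,(S/n-\tfrac14)
  +O\bigl(\rootn\,(S/n-\tfrac14)^2+n^{-1/2}\bigr).$$
The variable $\rootn(S/n-\frac14)$ has mean zero, variance $\frac18$ and
bounded moments of every order. Hence $\Omega_n^c$ contributes nothing in
the limit, and $\mse_n(I,t)\to2/9$ along these $n$, whereas
$\sqb(I,t)+\var(I,t)=1/3$. The reason is that under a fixed model the bias
term $B_n$ can fluctuate on the same scale as $Z_n$.

\section{Concluding Remarks}
\label{sec:remarks}

We close with three comments on the reach of the argument.

\hop
(1) Limits for finitely many submodels, focus vectors and times $s\le t$
hold jointly. A linear combination of the corresponding sequences
$\phi_n(u)\one\{u\le s\}$ is again regular, so (\ref{eq:normal}) and the
Cram\'er--Wold device apply. This covers the increments
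$H(t_2\midd x)-H(t_1\midd x)$ relevant to conditional survival. Weak
convergence of whole processes, an intermediate step in the martingale
treatment, is neither needed nor proved here.

\hop
(2) The limit laws do not depend on the covariate sequence. By bounded
convergence, the statements about convergence in distribution and in
probability therefore also hold unconditionally. The risk statements are
conditional on the covariates, as they are in Hjort (2008).

\hop
(3) That each individual has at most one event was used in the induction
for (\ref{eq:one}) and in bounding the sums of squared and cubed jumps. For
recurrent events these bounds are lost, and the general martingale theory
is then the natural tool.

\section*{References}

\begin{enumerate}

\item Aalen, O.O. (1980).
A model for nonparametric regression analysis of counting processes.
{\it Lecture Notes in Statistics}, {\bf 2}, 1--25. Springer, New York.

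\item Andersen, P.K., Borgan, \O., Gill, R.D.~and Keiding, N. (1993).
{\it Statistical Models Based on Counting Processes.} Springer, New York.

\item Curtiss, J.H. (1942).
A note on the theory of moment generating functions.
{\it Annals of Mathematical Statistics}, {\bf 13}, 430--433.

\item Dol\'eans-Dade, C. (1970).
Quelques applications de la formule de changement de variables pour les
semimartingales.
{\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
{\bf 16}, 181--194.

\item Gandy, A.~and Hjort, N.L. (2009).
Focused information criteria for semiparametric linear hazard regression.
arXiv:2603.02861.

\item Gill, R.D. (1980).
{\it Censoring and Stochastic Integrals.}
Mathematical Centre Tracts 124, Amsterdam.

\item Hjort, N.L. (2008).
Focussed information criteria for the linear hazard regression model.
In {\it Statistical Models and Methods for Biomedical and Technical
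Systems.} Birkh\"auser, Boston. arXiv:2605.04086.

\item Hjort, N.L.~and Stoltenberg, E.Aa. (2021).
The partly parametric and partly nonparametric additive risk model.
arXiv:2603.02723.

\item Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
{\it Journal of the American Statistical Association}, {\bf 58}, 13--30.

\item Jacod, J. (1975).
Multivariate point processes: predictable projection, Radon--Nikodym
derivatives, representation of martingales.
{\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
{\bf 31}, 235--253.

\item Jacod, J.~and Shiryaev, A.N. (2003).
{\it Limit Theorems for Stochastic Processes}, 2nd ed. Springer, Berlin.

\item Martinussen, T.~and Scheike, T.H. (2006).
{\it Dynamic Regression Models for Survival Data.} Springer, New York.

\item McKeague, I.W. (1988).
Asymptotic theory for weighted least squares estimators in Aalen's additive
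risk model. {\it Contemporary Mathematics}, {\bf 80}, 139--152.

\item McLeish, D.L. (1974).
Dependent central limit theorems and invariance principles.
{\it Annals of Probability}, {\bf 2}, 620--628.

\item Rebolledo, R. (1980).
Central limit theorems for local martingales.
{\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
{\bf 51}, 269--286.

\end{enumerate}

\end{document}
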